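# A Short Convergence Proof for Differential Fixed-Point Algorithms in Instantaneous and Convolutive Partial Blind Source Separation

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a short, self-contained proof of the separation and convergence results of Thomas, Deville, and Hosseini for differential FastICA. We work with exact statistics and independent sources. The noise sources have zero differential power and kurtosis. The sources of interest have positive differential powers, nonzero differential kurtoses, and linearly independent mixing vectors. We show that the local maxima of the absolute differential kurtosis are exactly the partial separation points. The one-unit algorithm converges to one of them, cubically and up to sign, from every start outside finitely many hyperplanes. The symmetric algorithm converges locally at the same rate, and deflation from a separation point is exact. The one-unit and deflation results extend to convolutive mixtures when the delayed innovations meet the same assumptions, including the rank condition. The proof rests on two moment identities and a quadratic in one variable.

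## I. INTRODUCTION

Blind source separation (BSS) seeks to recover $N$ unknown signals from $P$ observed mixtures. In the linear instantaneous case, the observations are

$$\mathbf{x}(n)=\mathbf{A}\mathbf{s}(n). \tag{1}$$

In the convolutive case, the entries of $\mathbf A$ are filters. When $P<N$, no linear system can isolate all the sources. If some of them are stationary noises, one may still aim at *partial* separation, where each output contains a single source of interest plus noise. The differential approach of [2] does so by subtracting statistics taken at two times.

Thomas, Deville, and Hosseini [1] applied this approach to FastICA [3] and to its convolutive version [4], obtaining the LI-DFICA and C-DFICA algorithms. Their analysis imports the description of the maxima of the kurtosis [5] and Oja's analysis of symmetric orthogonalization (see [9]). It then derives the dynamics by differentiation and a change of variables. Separate appendices treat instantaneous deflation and differential Wiener filtering, the latter by Newton's method.

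Other proofs of the imported results are available. The maxima of such criteria are found in [6] and [7] by studying the stationary points and their second-order conditions on the sphere. Belkin, Rademacher, and Voss [8] handle general contrasts of mixed signs through their convexity in the squared coordinates. Zhai *et al.* [10] prove local cubic convergence of the symmetric iteration with equal weights.

Here we prove all the results, including the imported ones, with three simplifications.

- One pair of moment identities gives the sphering, the criterion, the update, and both deflation rules. No gradient or Newton step is computed.
- All sources but one are merged, which turns the criterion into a quadratic in one variable. This covers kurtoses of any signs without multipliers, Hessians, or a list of stationary points.
- The symmetric algorithm needs only the fact that orthogonalization is locally Lipschitz.

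Several ideas are borrowed. The cubing recursion in (11) is due to Hyvärinen and Oja [3] and is also used in [1]. We keep it and do not claim to shorten it. Our quadratic is a one-dimensional form of the hidden convexity of [8]. The matrix splitting used for the symmetric algorithm follows [10]. Treating a matrix other than the covariance as an inner product appears in [11], and the stacking of delayed observations comes from [4].

Section II treats instantaneous mixtures, and Section III deduces the convolutive case. Section IV shows that two statements of [1] need the qualifications that we give them. Section V concludes.

## II. DIFFERENTIAL BSS FOR LINEAR INSTANTANEOUS MIXTURES

### A. Assumptions and Differential Identities

All signals are real. Fix two times $n_1$ and $n_2$, and let the prefix $\mathrm D$ denote the value of a statistic at $n_2$ minus its value at $n_1$. For zero-mean signals $y$ and $h$, put

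$$\mathrm{corr}(y,h)=E\{yh\},\qquad \mathrm{cum}(y,h)=E\{y^3h\}-3E\{y^2\}E\{yh\}. \tag{2}$$

The differential power and kurtosis of $y$ are $\mathrm{Dpow}(y)=\mathrm{Dcorr}(y,y)$ and $\mathrm{Dkurt}(y)=\mathrm{Dcum}(y,y)$. The sources of interest are numbered $1,\dots,m$, and we assume the following.

- **A1)** At each of the two times, the $N$ sources are independent and zero-mean, with finite fourth moments.
- **A2)** For $q>m$, $\mathrm{Dpow}(s_q)=\mathrm{Dkurt}(s_q)=0$. For $q\le m$, $\lambda_q=\mathrm{Dpow}(s_q)>0$ and $\kappa_q=\mathrm{Dkurt}(s_q)\ne0$.
- **A3)** The matrix $\check{\mathbf A}$ formed by the first $m$ columns of $\mathbf A$ has rank $m$.

The instantaneous setting of [1] is the case $m=P$.

For $y=\sum_q y_qs_q$, we call $\sum_{q\le m}y_qs_q$ the *useful part* of $y$. If also $h=\sum_q h_qs_q$, the short expansion in the Appendix gives

$$\mathrm{Dcorr}(y,h)=\sum_{q\le m}\lambda_q\,y_qh_q, \tag{3}$$

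$$\mathrm{Dcum}(y,h)=\sum_{q\le m}\kappa_q\,y_q^3h_q. \tag{4}$$

In the rest of this section, the sources are rescaled so that all $\lambda_q=1$. Thus $\mathrm{Dcorr}$ is the ordinary scalar product of the useful coefficients.

We write $\mathbf K=\mathrm{diag}(\kappa_q)$, $\mathbf S=\mathrm{diag}(\mathrm{sgn}\,\kappa_q)$, and $\kappa^*=\max|\kappa_q|$. The $\mathbf e_j$ are the coordinate vectors of $\mathbb R^m$, the superscript $\circ3$ denotes entrywise cubing, and matrix norms are Frobenius norms.

### B. Summary of the Methods and Main Result

The deflation version of LI-DFICA [1] consists of three steps.

**Step 1) Sphering.** Let $\mathbf{R_x}(n)=E\{\mathbf x(n)\mathbf x(n)^T\}$. Write $\mathbf{DR_x}=\mathbf E\boldsymbol\Delta\mathbf E^T$, where $\boldsymbol\Delta$ contains the nonzero eigenvalues and $\mathbf E$ has orthonormal columns. Set $\mathbf B=\boldsymbol\Delta^{-1/2}\mathbf E^T$ and $\mathbf z=\mathbf B\mathbf x$. (Zero eigenvalues arise only when $m<P$, for instance after a deflation.)

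**Step 2) Extraction.** For a unit vector $\mathbf w$, let $y=\mathbf w^T\mathbf z$ and $\mathbf R_1=\mathbf{R_z}(n_1)$. Iterate $\mathbf w\leftarrow\mathbf F(\mathbf w)/\|\mathbf F(\mathbf w)\|$, where

$$\mathbf F(\mathbf w)=\mathrm DE\{y^3\mathbf z\}-3\left[\mathbf R_1+(1+\mathbf w^T\mathbf R_1\mathbf w)\mathbf I\right]\mathbf w. \tag{5}$$

**Step 3) Deflation.** Replace each $x_k$ by $x_k-\mathrm{Dcorr}(x_k,y)\,y$ and return to Step 1).

The symmetric version replaces Steps 2) and 3) by an iteration on an orthogonal matrix $\mathbf W$. It applies $\mathbf F$ to every row and then orthogonalizes the result with

$$\Phi(\mathbf G)=(\mathbf G\mathbf G^T)^{-1/2}\mathbf G. \tag{6}$$

**Theorem 1.** *Under A1)–A3), Step 1) is well defined and $\mathbf M=\mathbf B\check{\mathbf A}$ is an $m\times m$ orthogonal matrix. The useful coefficients of $y$ form the unit vector $\mathbf v=\mathbf M^T\mathbf w$. Call $\mathbf w$ a separation point if $\mathbf v=\pm\mathbf e_j$ for some $j$.*

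1. *The local maxima of $|\mathrm{Dkurt}(y)|$ on $\|\mathbf w\|=1$ are exactly the separation points, and they are strict.*
2. *Let $\mathbf v(k)$ be the iterates of Step 2), and put $r_q=|\kappa_q|v_q(0)^2$. If a single index $j$ maximizes $r_q$, then $\mathbf v(k)$ tends to $\mathbf e_j$ up to sign. The tangent $\tau_k$ of its angle with that axis satisfies $\tau_{k+1}\le C\tau_k^3$ for a constant $C$. The remaining starts lie in finitely many hyperplanes and do not lead to separation.*
3. *There are $C',\delta_0>0$ with the following property. If $\mathbf V=\mathbf W\mathbf M$ is at distance $\delta\le\delta_0$ from a signed permutation matrix $\boldsymbol\Pi$, the symmetric step is defined and yields $\|\mathbf V^+-\boldsymbol\Pi\mathbf S\|\le C'\delta^3$. Hence, up to signs, the separating matrices are stable and locally attracting at a cubic rate.*
4. *At a separation point, Step 3) removes exactly the contribution of the extracted source from the useful part of every observation. The new observations satisfy A1)–A3) with $m-1$ sources of interest.*

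### C. Convergence Proofs

*Coordinates.* By (3), $\mathbf{DR_x}=\check{\mathbf A}\check{\mathbf A}^T$, which is positive semidefinite of rank $m$. So $\mathbf B$ is real and has $m$ rows, $\mathbf M$ is square, and

$$\mathbf M\mathbf M^T=\mathbf B\,\mathbf{DR_x}\mathbf B^T=\mathbf{DR_z}=\mathbf I.$$

Put $p=\mathbf w^T\mathbf R_1\mathbf w$. Since $\mathbf{R_z}(n_2)=\mathbf R_1+\mathbf I$, we have

$$\mathrm D\big[E\{y^2\}E\{y\mathbf z\}\big]=(p+1)(\mathbf R_1+\mathbf I)\mathbf w-p\mathbf R_1\mathbf w=[\mathbf R_1+(1+p)\mathbf I]\mathbf w.$$

The $i$th entry of (5) is therefore $\mathrm{Dcum}(y,z_i)$. Identity (4) now gives both the criterion and the update:

$$\mathrm{Dkurt}(y)=f(\mathbf v):=\sum_{q\le m}\kappa_qv_q^4,\qquad \mathbf M^T\mathbf F(\mathbf w)=\mathbf K\mathbf v^{\circ3}\neq\mathbf 0. \tag{7}$$

Statements 1)–3) are trivial for $m=1$, so we take $m\ge2$ in their proofs.

*Proof of 1).* Fix $j$ and write $\mathbf v=\pm\sqrt t\,\mathbf e_j+\sqrt{1-t}\,\mathbf e$, with $\mathbf e$ a unit vector orthogonal to $\mathbf e_j$. Then

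$$f(\mathbf v)=g(t):=\kappa_jt^2+b(1-t)^2,\qquad b=f(\mathbf e),\quad |b|\le\kappa^*. \tag{8}$$

Suppose that $\mathbf v$ is a local maximum of $|f|$ but not a separation point. Choose $j$ with $0<t<1$ and keep $\mathbf e$ fixed. A local maximum of $|g|$ is a local extremum of $g$, so $\kappa_jt=b(1-t)$. Thus $b$ has the sign of $\kappa_j$. But then $|g|=|\kappa_j|t^2+|b|(1-t)^2$ is strictly convex and has no interior local maximum, a contradiction.

Conversely, whenever $0<1-t<|\kappa_j|/\kappa^*$,

$$|f(\mathbf v)|\le|\kappa_j|\,(t^2+1-t)<|\kappa_j|=|f(\pm\mathbf e_j)|. \tag{9}$$

So $\pm\mathbf e_j$ is a strict local maximum. ∎

*Proof of 2).* By (7), one iteration cubes all the numbers $|\kappa_q|v_q^2$ and multiplies them by a common factor, because

$$|\kappa_q|\,(\kappa_qv_q^3)^2=(|\kappa_q|v_q^2)^3. \tag{10}$$

For any $j$ that maximizes $r_q$, it follows that

$$\tau_k^2=\sum_{q\ne j}\frac{v_q(k)^2}{v_j(k)^2}=\sum_{q\ne j}\left|\frac{\kappa_j}{\kappa_q}\right|\left(\frac{r_q}{r_j}\right)^{3^k}. \tag{11}$$

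With $\rho=\max_{q\neq j}r_q/r_j$ and $\gamma=\kappa^*/\min|\kappa_q|$, this gives

$$\gamma^{-1}\rho^{3^k}\le\tau_k^2\le m\gamma\rho^{3^k}.$$

If the maximizing index is unique, then $\rho<1$, so $\tau_k\to0$ and $\tau_{k+1}^2\le m\gamma^4\tau_k^6$.

If it is not unique, then $v_j(k)^2\ge1/(1+m\gamma)$ for all $k$ and for two different indices $j$, which rules out separation. Such a tie places $\mathbf v(0)$ on one of the hyperplanes $\sqrt{|\kappa_i|}\,v_i=\pm\sqrt{|\kappa_j|}\,v_j$, $i\neq j$. ∎

*Proof of 3).* By (7) and the orthogonality of $\mathbf M$, the step is $\mathbf V^+=\Phi(\mathbf G)$ with $\mathbf G=\mathbf V^{\circ3}\mathbf K$. The square root is smooth on positive definite matrices, so $\Phi$ is defined and $\ell$-Lipschitz, for some $\ell$, on a ball around the invertible matrix $\boldsymbol\Pi\mathbf K$.

Let $\mathbf G_0$ agree with $\mathbf G$ where $\boldsymbol\Pi$ is nonzero, and vanish elsewhere. For small $\delta$, both $\mathbf G$ and $\mathbf G_0$ lie in that ball. The matrix $\mathbf G_0$ has one nonzero entry in each row and column, so $\Phi$ replaces these entries by their signs: $\Phi(\mathbf G_0)=\boldsymbol\Pi\mathbf S$. The entries of $\mathbf V$ outside the support of $\boldsymbol\Pi$ have sum of squares at most $\delta^2$. Hence

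$$\|\mathbf V^+-\boldsymbol\Pi\mathbf S\|\le\ell\,\|\mathbf G-\mathbf G_0\|\le\ell\kappa^*\delta^3. \tag{12}$$

There are finitely many $\boldsymbol\Pi$, so the constants can be taken uniform. Choosing $\delta_0$ with $\ell\kappa^*\delta_0^2\le1/2$ allows (12) to be iterated. ∎

*Proof of 4).* If $y$ has useful part $\pm s_j$, then (3) gives $\mathrm{Dcorr}(x_k,y)=\pm a_{kj}$. The subtracted signal thus has useful part $a_{kj}s_j$. The matrix $\check{\mathbf A}$ loses column $j$, and its other columns are unchanged and still independent. ∎

## III. DIFFERENTIAL BSS FOR CONVOLUTIVE MIXTURES

### A. Mixture Model and Assumptions

As in [1], each source is a finite impulse response (FIR) filtering of an innovation process $u_q$, and the mixing filters are FIR. Combining the two filters gives

$$x_k(n)=\sum_{q\in I}\sum_{d=0}^{Q}h_{kq}(d)\,u_q(n-d)+\nu_k(n). \tag{13}$$

Here $I$ indexes the sources of interest, each of which reaches some sensor. The term $\nu_k$ is a fixed FIR mixture of the noise innovations. We set $h_{kq}(d)=0$ for $d\notin[0,Q]$.

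Let $\tilde{\mathbf x}(n)$ collect the $PL$ values $x_k(n-r)$ with $|r|\le R$, where $L=2R+1$. It is an instantaneous mixture of the *components* $u_q(n-d)$. Only finitely many components occur in the whole procedure, and we assume the following about them.

- **B1)** At each of the two times, they are independent and zero-mean, with finite fourth moments.
- **B2)** The noise components have zero differential power and kurtosis. Those with $q\in I$ have positive differential powers.
- **B3)** The components with $q\in I$ that occur in $\tilde{\mathbf x}$ have nonzero differential kurtoses and linearly independent coefficient vectors.

The rank condition in B3) is what it means for the stacked mixture to be (over)determined. When all delays occur, it implies the inequality

$$PL\ge|I|\,(Q+L), \tag{14}$$

which is condition (73) of [1]. When (14) fails, [1] offers only an approximate argument, and we make no claim about that case.

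### B. Summary of the Method and Result

C-DFICA applies Steps 1) and 2) to $\tilde{\mathbf x}$. Put $y^{(r)}(n)=y(n-r)$. The algorithm then replaces each $x_k$ by

$$x_k'=x_k-\sum_{|r|\le R'}c_r\,y^{(r)}, \tag{15}$$

where the differential Wiener filter $(c_r)$ minimizes $\mathrm{Dpow}(x_k')$.

**Theorem 2.** *Assume B1)–B3) and $R'\ge R+Q$. Statements 1) and 2) of Theorem 1 hold for $\tilde{\mathbf x}$, with the components as sources. At a separation point, $y$ has useful part $\beta u_l(n-d)$ with $l\in I$ and $\beta\neq0$, and the unique minimizing filter is*

$$c_r=\frac{\mathrm{Dcorr}(x_k,y^{(r)})}{\mathrm{Dpow}(y^{(r)})}. \tag{16}$$

*The signal subtracted in (15) has useful part exactly $h_{kl}*u_l$. The new observations satisfy (13) and B1)–B3) with $I\setminus\{l\}$ in place of $I$.*

### C. Convergence Proof

Assumptions B1)–B3) give A1)–A3) for $\tilde{\mathbf x}$, so Theorem 1 applies. At a separation point, the component $u_l(n-d)$ occurs in $\tilde{\mathbf x}$, so $-R\le d\le R+Q$. The delays $d+r$ with $|r|\le R'$ therefore cover $0,\dots,Q$.

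By (3), $\mathrm{Dpow}(x_k')$ is a sum of the squared useful coefficients of $x_k'$, with positive weights. Each $c_r$ enters exactly one of these coefficients, namely

$$h_{kl}(d+r)-\beta c_r.$$

The unique minimizer sets them all to zero, and (3) shows that it equals (16). This removes $u_l$ entirely and leaves the other sources of interest unchanged. The new noise is again an FIR mixture of noise innovations. The stacked matrix of useful coefficients only loses columns, so B3) is preserved. ∎

By (3), distinct $y^{(r)}$ have zero differential correlation. The matrix inverted in the Wiener formula (72) of [1] is thus diagonal, and that formula coincides with (16).

## IV. EXAMPLES

Two statements of [1] are too strong if read literally. The following examples show why Theorems 1 and 2 qualify them.

*Initial values.* Convergence to a separation point is asserted in [1] for every start. Take $m=2$ and $\kappa_1=\kappa_2>0$. By (7), the vector $\mathbf v=(1,1)^T/\sqrt2$ is fixed and does not separate. Statement 2) of Theorem 1 identifies all such failures, and they have probability zero under a uniformly random start.

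The orthogonal matrix with rows $(1,\pm1)/\sqrt2$ is likewise fixed by the symmetric algorithm. For that algorithm we prove local convergence, which is what the analysis in [9] provides in general dimension. The global geometry of the unweighted criterion is studied in [12] and is not needed here.

*Rank.* Inequality (14) alone does not make the stacked mixture (over)determined. Take $P=2$, any number of noise sources, and one source of interest that reaches both sensors through the filter $1+z^{-1}/2$. Then (14) reads $2L\ge1+L$ and always holds. However, the useful part of any output is $u_1$ filtered by a multiple of $1+z^{-1}/2$. A nonzero FIR multiple has at least two nonzero taps, so no output isolates a single delayed innovation.

## V. CONCLUSION

Under the stated independence, differential, and rank assumptions, the analysis of differential FastICA reduces to identities (3) and (4). The first makes sphering an orthogonal change of coordinates and deflation an orthogonal projection. The second gives the criterion and the update. The maxima then follow from the quadratic (8), the one-unit convergence from the classical identity (10), and the local symmetric convergence from the bound (12). Convolutive mixtures need no further convergence analysis. As in the proofs of [1], the statistics are exact, and deflation is performed at the limit point.

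## APPENDIX
## PROOF OF THE DIFFERENTIAL IDENTITIES

Both expressions in (2) are linear in $h$, so it suffices to take $h=s_q$. At either time, write $y=y_qs_q+\eta$, where $\eta$ is zero-mean and independent of $s_q$. Then

$$E\{ys_q\}=y_qE\{s_q^2\},\qquad E\{y^2\}=y_q^2E\{s_q^2\}+E\{\eta^2\},$$

$$E\{y^3s_q\}=y_q^3E\{s_q^4\}+3y_qE\{s_q^2\}E\{\eta^2\}.$$

The terms in $E\{\eta^2\}$ cancel in (2), leaving $\mathrm{cum}(y,s_q)=y_q^3\,\mathrm{cum}(s_q,s_q)$. Subtracting the values at the two times and using A2) gives (3) and (4). ∎
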